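\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CH}{\mathbb{C}(\mathcal{H})}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Sharp Deviation Bounds for Model Selection]{Sharp Deviation Bounds and the Role of the Splitting Scheme in Learning via Model Selection with Cross-validation}
\author{Claude}
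\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cross-validation can be run with many splitting schemes, and the known distribution-free bounds on its probability of selecting a wrong model are too loose to tell which is best. Consider empirical risk minimization over models of bounded VC dimension, a loss in $[0,1]$, and a gap $\epsilon$ between the best and second best model risks. We show that the worst-case probability of selecting a suboptimal model from $N$ observations is $\exp\{-(1+o(1))N\epsilon^2/(2\sigma^2)\}$ as $\epsilon\to0$ and $N\epsilon^2\to\infty$, where $\sigma^2$ is the value of a finite convex program determined by the scheme. The upper bound is non-asymptotic, and it brings the main deviation bound of Marcondes and Peixoto to its best possible constant. For $k$-fold cross-validation, $\sigma^2=1+\lfloor k^2/4\rfloor/(k-1)^2>5/4$. The least value over all schemes with $m\ge3$ splits is $1+1/m$, attained by orthogonal half splits, so four such splits have a better exponent than $k$ folds for every $k$. For unbounded losses with a moment of order $1<p<2$, we find the worst-case probability up to a constant factor for every number of folds, leave-one-out included. In that case it decays only polynomially.
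\end{abstract}

\maketitle

\section{Introduction}

Prior knowledge about a learning problem seldom singles out one hypothesis space. More often it suggests a collection of candidate models, and the data must decide among them. The usual way to decide is cross-validation: each model is fitted on several training samples, each fit is scored on observations that were left out, and the model with the least average score is kept. If this model contains no optimal hypothesis, further learning inside it cannot remove the resulting bias. The probability of such a mistake is therefore a basic measure of the reliability of the procedure.

The user also has to choose how to split the sample. One may hold out a single validation set, use five or ten folds, repeat the folds, or take overlapping splits of some other kind. The cost is one fit per split and per model. It is natural to ask what each scheme guarantees when nothing is known about the distribution, and which scheme guarantees the most at a given cost. Bounds that treat the splits one at a time cannot answer this, since they do not see how the splits overlap.

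In this paper, we answer both questions for empirical risk minimization with a bounded loss, by computing the exact worst-case constant in the exponent of the probability of error. We then treat heavy-tailed losses, for which the number of folds has the opposite effect.

\section{Background}

Marcondes and Peixoto \cite{MP} study a finite collection $\CH$ of models whose risks are estimated from $m$ pairs of training and validation samples, of sizes $N_t$ and $N_v$. Let $\hat\cM$ be the selected model, $L^\star$ the least risk of a model, and $\epsilon^\star$ the gap between $L^\star$ and the next value of the risk. Let $d$ be the largest VC dimension of a candidate and $\mathfrak m$ the number of candidates that are maximal under inclusion. For a loss in $[0,1]$, their main bound \cite[Theorem 4.3 and Corollary A.12]{MP} reads
\begin{equation}\label{eq:MP}
\PP\big(L(\hat\cM)\ne L^\star\big)\le 8m\,\mathfrak m\left[\Big(\frac{\mathrm eN_t}{d}\Big)^{d}\mathrm e^{-N_t(\epsilon^\star)^2/2048}+\Big(\frac{\mathrm eN_v}{d}\Big)^{d}\mathrm e^{-N_v(\epsilon^\star)^2/512}\right].
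\end{equation}
This bound deteriorates as splits are added. Its authors point out that it gives no guidance on the number of folds, and they expect that such guidance requires a restriction to specific classes of models. We obtain it in their general framework.

\subsection{Related work}

For arbitrary learning algorithms, convexity shows that cross-validation is no worse than a single hold-out \cite{BKL}. The oracle inequalities of \cite{VDL,LM} accordingly have remainders governed by $N_v$ and the number of candidates. They need no assumption on VC dimensions, and they remain the better tool when some candidates are very complex.

The closest work on empirical risk minimization is that of Kearns and Ron \cite{KR} and Cornec \cite{Cornec}; see also \cite{ABPS}. For bounded losses, Cornec controls the error of the $k$-fold estimate by a VC term plus the minimum of $\exp\{-2N\epsilon^2/(25k)\}$ and a term of order $\epsilon^{-1}\sqrt{d\log N/N}$. We use two ideas from these papers: the $k$-fold estimate is at least the training error, and Markov's inequality can be applied to their difference. An exponent of order $N\epsilon^2$ for large folds is within reach of the bounded differences inequality, so what is new in our bounded case is the exact constant and its dependence on the scheme.

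The choice of a scheme has mostly been studied through second moments. Arlot and Lerasle \cite{AL} compute variances in density estimation, and Nachum, Urbanke and Weinberger \cite{NUW1,NUW2} prove minimax lower bounds on the mean squared error of the $k$-fold estimate. O'Connell and Speiser \cite{OS} show, under regularity assumptions, that $k$-fold cross-validation has optimal variance to first order. It turns out not to be optimal for our criterion. Orthogonal half samples go back to McCarthy \cite{McC}, and repeated two-fold schemes were proposed for comparing algorithms in \cite{Diet,Wang}. We know of no earlier determination of the worst-case exponent of model selection by cross-validation.

\subsection{Main contributions}

We attach to every scheme $\cS$ a number $\sigma^2(\cS)$ and replace \eqref{eq:MP} by a bound with no prefactor and with leading exponent $N(\epsilon^\star)^2/(2\sigma^2(\cS))$ (Theorem \ref{thm:upper}). We prove that this constant cannot be improved for any scheme with distinct training sets (Theorem \ref{thm:lower}). For ten folds and a small gap, the coefficient of $N(\epsilon^\star)^2$ goes from $1/5120$ to $81/212$. We evaluate $\sigma^2$ for the usual schemes and find an optimal scheme for each budget of $m\ge3$ splits (Theorem \ref{thm:values}).

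For heavy-tailed losses, we give matching upper and lower bounds for every number of folds (Theorem \ref{thm:heavy}). Two assertions of \cite{MP} also need to be amended: the convergence of $\hat\cM$ to the target model, which we recover for a modified rule, and the rate for unbounded losses.

\subsection{Paper structure}

Section \ref{sec:setup} fixes the notation. Sections \ref{sec:bounded} and \ref{sec:unbounded} state the results for bounded and unbounded losses, and Section \ref{sec:final} discusses their scope. The proofs are in Section \ref{sec:proofs}, and Appendix \ref{app} lists the classical inequalities they use.

\section{Model selection in Statistical Learning}\label{sec:setup}

Let $Z,Z_1,\dots,Z_N$ be independent random vectors with law $P$, and write $[N]=\{1,\dots,N\}$. Given a hypothesis space $\cH$ and a loss $\ell(z,h)\ge0$, set
\[
L(h)=\EE\,\ell(Z,h),\qquad L_I(h)=\frac1{|I|}\sum_{i\in I}\ell(Z_i,h)\quad(\emptyset\ne I\subset[N]).
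\]
The candidate models form a finite collection $\CH$ of subsets of $\cH$ with union $\cH$. We assume that $L$ and each $L_I$ attain their minima in every model, and put $L(\cM)=\min_{h\in\cM}L(h)$ and $L^\star=\min_{\cM}L(\cM)$. To avoid questions of measurability, we assume that each model has a countable subset such that every loss function of the model is the pointwise limit of a sequence from this subset. As in \cite{MP}, $d_{VC}(\cM)$ is the VC dimension of the sets $\{z:\ell(z,h)\ge t\}$ with $h\in\cM$ and $0<t<\sup\ell$.

\subsection{Model risk estimation}

A \emph{scheme} is a list $\cS=(T_j,V_j)_{j=1}^m$ in which $T_j$ and $V_j$ are disjoint nonempty subsets of $[N]$. It defines
\[
\hat L(\cM)=\frac1m\sum_{j=1}^mL_{V_j}\big(\hat h^{(j)}_\cM\big),
\]
where $\hat h^{(j)}_\cM$ minimizes $L_{T_j}$ in $\cM$ and is a measurable function of $(Z_i)_{i\in T_j}$. The selected model $\hat\cM$ is any minimizer of $\hat L$. A \emph{replication} of $\cS$ replaces each index by the same number of copies, which increases $N$ and keeps all proportions. We single out three families of schemes.
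\begin{itemize}
\item \emph{Hold-out.} Here $m=1$.
\item \emph{$r$ crossed repetitions of $k$ folds.} Here $m=rk$, the sets $V_j$ form $r$ partitions of $[N]$ into $k\ge2$ equal blocks, and $T_j=[N]\setminus V_j$. Blocks from different partitions share $N/k^2$ indices, which can be arranged when $k^r$ divides $N$. The case $r=1$ is ordinary $k$-fold cross-validation.
\item \emph{Orthogonal half splits.} Here $|V_j|=N/2$, $T_j=[N]\setminus V_j$ and $|V_j\cap V_l|=N/4$ for $j\ne l$. The rows of a Hadamard matrix give such sets when $N$ is a multiple of a power of two larger than $m$.
\end{itemize}

\subsection{Target model and estimation errors}

A \emph{target model} is a model of least VC dimension among those with risk $L^\star$. Fix one, $\cM^\star$, and a hypothesis $h^\star\in\cM^\star$ with $L(h^\star)=L^\star$. Set
\[
\epsilon^\star=\min_{\cM:\,L(\cM)>L^\star}L(\cM)-L^\star,\qquad d^\star=1\vee d_{VC}(\cM^\star),\qquad D=\Big(1\vee\max_{\cM}d_{VC}(\cM)\Big)+\log\mathfrak m .
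\]
We bound the largest amount by which cross-validation understates the disadvantage of a model,
\[
\Delta=\max_{\cM\in\CH}\Big\{\big[L(\cM)-L^\star\big]-\big[\hat L(\cM)-\hat L(\cM^\star)\big]\Big\}.
\]
Since $\hat L(\hat\cM)\le\hat L(\cM^\star)$, we have
\begin{equation}\label{eq:Delta}
L(\hat\cM)-L^\star\le\Delta,\qquad\{L(\hat\cM)\ne L^\star\}\subset\{\Delta\ge\epsilon^\star\}.
\end{equation}
Thus a tail bound for $\Delta$ controls both the probability in \eqref{eq:MP} and the bias $L(\hat\cM)-L^\star$, which is called the type III estimation error in \cite{MP}.

\section{Model selection with bounded loss functions}\label{sec:bounded}

In this section the loss takes values in $[0,1]$.

\subsection{The variance factor of a scheme}

Equip $\RR^N$ with the inner product $\ip uw=N^{-1}\sum_iu_iw_i$ and its norm $\|\cdot\|$. Let $\one$ be the vector of ones, and put
\[
\alpha_j=\frac N{|V_j|}\one_{V_j},\qquad\beta_j=\frac N{|T_j|}\one_{T_j}.
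\]
We consider linear maps to $\RR^N$ of a variable $\omega=(x_0,x_1,\dots,x_m,y_1,\dots,y_m)$. One should think of $x_0$ as the loss of $h^\star$, of $x_j$ as the loss of the $j$-th fit in $\cM^\star$, and of $y_j$ as the loss of the $j$-th fit in a rival model. The difference between the two cross-validation scores corresponds to
\[
G_0(\omega)=\frac1m\sum_{j=1}^m(x_j-y_j)\alpha_j .
\]
On its own training set, each fit does at least as well as any other hypothesis of its model. These inequalities correspond to the \emph{comparisons}
\[
(x_l-x_j)\beta_j\quad(0\le l\le m),\qquad(y_l-y_j)\beta_j\quad(1\le l\le m),
\]
with $1\le j\le m$ and $l\ne j$. We list them as $G_e(\omega)$, $e\in\cE$.

\begin{definition}\label{def:cert}
Let $\Psi=G_0+\sum_{e\in\cE}\lambda_eG_e$ with all $\lambda_e\ge0$, and write
\[
\Psi(\omega)=x_0c_0+\sum_{j=1}^mx_jc_j+\sum_{j=1}^my_jc_j',\qquad c_0,c_j,c'_j\in\RR^N.
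\]
We call $\Psi$ a \emph{certificate} if $\ip{c_j}\one\le0$ and $\ip{c_j'}\one\le0$ for $1\le j\le m$. With $\Omega=\{0,1\}^{2m+1}$, define
\[
\sigma^2(\Psi)=\max_{\omega\in\Omega}\|\Psi(\omega)\|^2,\qquad b(\Psi)=\max_{\omega\in\Omega}\max_{i\in[N]}|\Psi_i(\omega)|.
\]
The \emph{variance factor} $\sigma^2(\cS)$ is the minimum of $\sigma^2(\Psi)$ over all certificates.
\end{definition}

Certificates exist: give weight $1/m$ to each $(x_0-x_j)\beta_j$ and zero to the other comparisons. They form a closed convex set, being an affine image of a polyhedron, and $\sigma(\cdot)$ is a norm on linear maps. Hence the minimum is attained. Replication preserves certificates, the numbers $\sigma^2(\Psi)$ and $b(\Psi)$, and the norms $\|c_j\|$ and $\|c'_j\|$.

\subsection{Deviation bounds for the selected model}

Below, $K_0$ is the absolute constant of Lemma \ref{lem:dudley}.

\begin{theorem}\label{thm:upper}
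Let $\Psi$ be a certificate of an arbitrary scheme, and set
\[
\rho=K_0\Bigg(\sqrt{\frac{d^\star}N}\sum_{j=1}^m\|c_j\|+\sqrt{\frac DN}\sum_{j=1}^m\|c_j'\|\Bigg).
\]
Then, for every distribution $P$ and every $\epsilon>\rho$,
\begin{equation}\label{eq:main}
\PP(\Delta\ge\epsilon)\le\exp\left\{-\frac{N(\epsilon-\rho)^2}{2\sigma^2(\Psi)+8b(\Psi)\epsilon}\right\}.
\end{equation}
\end{theorem}

The next theorem shows that an optimal certificate loses nothing in the leading constant. It holds however ties are broken.

\begin{theorem}\label{thm:lower}
Let $\cS$ be a scheme with distinct training sets, and let $\eta>0$. There are $\epsilon_0,K>0$ with the following property. For each $0<\epsilon\le\epsilon_0$, there exist a distribution, a loss in $[0,1]$ and two models, with $m+1$ and $m$ hypotheses and $\epsilon^\star=\epsilon$, such that
\[
\PP\big(L(\hat\cM)\ne L^\star\big)\ge\exp\left\{-(1+\eta)\frac{N\epsilon^2}{2\sigma^2(\cS)}\right\}
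\]
for every replication of $\cS$ whose size satisfies $N\epsilon^2\ge K$.
\end{theorem}

\begin{corollary}\label{cor:exact}
Fix a scheme $\cS$ with distinct training sets and a number $D_0\ge m+2$. For its replication of size $N$, let $p_N(\epsilon)$ be the supremum of $\PP(L(\hat\cM)\ne L^\star)$ over all problems with $D\le D_0$ and $\epsilon^\star\ge\epsilon$. Then
\[
\frac{-\log p_N(\epsilon)}{N\epsilon^2}\longrightarrow\frac1{2\sigma^2(\cS)}\qquad\text{as }\epsilon\to0\text{ and }N\epsilon^2\to\infty .
\]
\end{corollary}

\subsection{The choice of the scheme}

\begin{theorem}\label{thm:values}
Every scheme with $m$ splits satisfies $\sigma^2(\cS)\ge1+1/m$. Moreover:
\begin{itemize}
\item[(a)] For the hold-out, $\sigma^2(\cS)=N/|T_1|+N/|V_1|$.
\item[(b)] For $r$ crossed repetitions of $k$ folds,
\[
\sigma^2(\cS)=1+\frac{\lfloor k^2/4\rfloor}{r(k-1)^2}.
\]
Some optimal certificate has $b(\Psi)\le2$ and $\rho\le K_0(\sqrt{2kd^\star}+\sqrt D)/\sqrt N$.
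\item[(c)] For $m\ge3$ orthogonal half splits, $\sigma^2(\cS)=1+1/m$, so this scheme is optimal among those with $m$ splits. Some optimal certificate has $b(\Psi)\le2$ and $\rho\le K_0(2\sqrt{d^\star}+\sqrt{2D})/\sqrt N$.
\end{itemize}
\end{theorem}

Some values are listed below.
\begin{center}
\begin{tabular}{lcc}
\hline
Scheme & Fits per model & $\sigma^2(\cS)$\\
\hline
Hold-out, half and half & 1 & $4$\\
2 folds & 2 & $2$\\
5 folds & 5 & $1.375$\\
10 folds & 10 & $106/81\approx1.309$\\
4 orthogonal half splits & 4 & $1.25$\\
5 crossed repetitions of 2 folds & 10 & $1.2$\\
10 orthogonal half splits & 10 & $1.1$\\
\hline
\end{tabular}
\end{center}

No selection rule of any kind can achieve a factor below $1$. Indeed, choosing between two hypotheses with losses $z$ and $1-z$, where $Z$ is Bernoulli with mean $(1\pm\epsilon)/2$, is a testing problem whose best exponent is $-\frac12\log(1-\epsilon^2)\sim\epsilon^2/2$ \cite{Chernoff}. Thus $m\ge3$ orthogonal half splits reach the fraction $m/(m+1)$ of the ideal exponent, whereas $k$ folds stay below $4/5$ of it for every $k$.

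Part (b) also improves the sample size at which the bound becomes informative. Inequality \eqref{eq:MP} needs each fold to be large compared with the complexity of the largest candidate. In (b), $N$ need only exceed a constant multiple of $(kd^\star+D)/(\epsilon^\star)^2$, so the number of folds multiplies only the dimension of the target model.

\subsection{Convergence to the target model}

It is asserted in \cite[Theorems 4.3 and 4.4]{MP} that $\hat\cM$ converges to the target model. This can fail when a larger model has the same risk, a phenomenon familiar from linear regression \cite{Shao,Zhang}.

\begin{example}
Let $Z$ be uniform on $\{0,1\}$, let $\ell(z,h_0)=z$ and $\ell(z,h_1)=1-z$, and take the candidates $\cM^\star=\{h_0\}$ and $\cH=\{h_0,h_1\}$. If each of the $k$ folds contains more ones than zeros, then every fit in $\cH$ is $h_1$, and $\hat L(\cH)<1/2<\hat L(\cM^\star)$. Hence $\liminf_N\PP(\hat\cM\ne\cM^\star)\ge2^{-k}$.
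\end{example}

A tolerance, in the spirit of the one-standard-error rule \cite{BFOS}, restores the convergence. Let $\tilde\cM_t$ be a model of least VC dimension among those with $\hat L(\cM)\le\hat L(\hat\cM)+t$. Write $\Gamma(\epsilon)$ for the right-hand side of \eqref{eq:main} with an optimal certificate, and put $\Gamma(\epsilon)=1$ for $\epsilon\le\rho$.

\begin{corollary}\label{cor:target}
Let $0<t<\epsilon^\star$ and $t'=\min\{t,\epsilon^\star-t\}$. Then $\tilde\cM_t$ is a target model with probability at least $1-\Gamma(t')$. If $\tilde h$ minimizes in $\tilde\cM_t$ the empirical risk of an independent sample of size $M$, then
\[
\PP\Big(L(\tilde h)-L^\star>K_0\sqrt{d^\star/M}+x\Big)\le\mathrm e^{-Mx^2/2}+\Gamma(t'),\qquad x>0.
\]
Along the replications of a fixed scheme, with $t=2\sigma(\cS)\sqrt{\log N/N}$, almost surely $\tilde\cM_t$ is a target model for all large $N$.
\end{corollary}

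\section{Model selection with unbounded loss functions}\label{sec:unbounded}

We now assume only that $\sup_h\EE\,\ell(Z,h)^p$ is finite for some $p>1$, as is also assumed in \cite[Section 5]{MP}. After rescaling the loss, this reads
\begin{equation}\label{eq:moment}
\sup_{h\in\cH}\EE\,\ell(Z,h)^p\le1 .
\end{equation}
Nothing is required of the envelope $\sup_h\ell(Z,h)$. We use $k$-fold cross-validation with $2\le k\le N$ and fold size $n=N/k$. For $1\le d\le N$, put
\[
q=\frac p{p-1},\qquad a_d=\frac{d\log(\mathrm eN/d)}N,\qquad R(\epsilon,d)=\min\left\{\frac1{\epsilon^pn^{p-1}},\ \frac{a_d^{1/q}}\epsilon\right\}.
\]

\begin{theorem}\label{thm:heavy}
There is a constant $K_p$, depending only on $p$, such that the following hold.
\begin{itemize}
\item[(a)] Let $1<p<2$ and $D\le N$, and assume \eqref{eq:moment}. For all $\epsilon\ge K_pa_D^{1/q}$,
\[
\PP(\Delta\ge\epsilon)\le K_p\,R(\epsilon,d^\star).
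\]
\item[(b)] Let $p>1$, $d\in[N]$ and $a_d^{1/q}\le\epsilon\le1/22$. There exist a problem satisfying \eqref{eq:moment}, with two finite models of VC dimension at most $d$ and $\epsilon^\star=\epsilon$, and a deterministic, permutation invariant empirical risk minimizer, such that
\[
\PP\big(L(\hat\cM)\ne L^\star\big)\ge R(\epsilon,d)/K_p .
\]
\end{itemize}
\end{theorem}

For $1<p<2$, the worst-case probability of error therefore grows like $k^{p-1}$ until the fold size drops to $\epsilon^{-1}a_{d^\star}^{-1/p}$. From there to leave-one-out it keeps the same order. The other candidates determine where the bound starts to hold, but only the dimension of the target model enters its value.

Adding one to the loss in (b) gives a problem that meets the assumptions of \cite[Section 5]{MP}, with moment bounds independent of $N$. So the faster than polynomial decay given by \cite[Theorem 5.3 and Corollary A.16]{MP} cannot hold. Under \eqref{eq:moment}, only the lower deviations of the empirical risk are exponentially unlikely.

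\section{Final Remarks}\label{sec:final}

The effect of the splitting scheme can be determined without restricting the class of models. With a bounded loss, more folds improve the worst-case exponent up to a ceiling, and orthogonal half splits pass that ceiling with only four fits. With heavy tails, more folds make the worst case worse.

These results have limits. Theorem \ref{thm:upper} is informative only for $\epsilon>\rho$, which excludes leave-one-out, and its constant is shown to be exact only as $\epsilon\to0$. Our ranking of schemes concerns the worst-case probability of selecting a model of suboptimal risk when $N\epsilon^2$ is large. It does not account for the bias of training on half of a small sample. Finally, the lower bound in Theorem \ref{thm:heavy} uses a particular way of breaking ties, and we have not proved a matching upper bound for $p\ge2$.

\section{Proof of results}\label{sec:proofs}

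\subsection{Results of Section \ref{sec:bounded}}

Put $\bar\alpha=m^{-1}\sum_j\alpha_j$. Every comparison vanishes when all the $x$'s are equal and all the $y$'s are equal. Hence every certificate satisfies
\begin{equation}\label{eq:sums}
c_0+\sum_{j=1}^mc_j=\bar\alpha,\qquad\sum_{j=1}^mc'_j=-\bar\alpha,\qquad\ip{\bar\alpha}\one=1.
\end{equation}
Note also that $G_0$, all $G_e$ and $\Psi$ vanish on constant vectors $\omega$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Write $\sigma^2=\sigma^2(\Psi)$ and $b=b(\Psi)$. For $f=(h_1,\dots,h_m,g_1,\dots,g_m)$ in $(\cM^\star)^m\times\cH^m$, let $\omega_f(z)\in[0,1]^{2m+1}$ be the vector of the losses of $h^\star,h_1,\dots,h_m,g_1,\dots,g_m$ at $z$. Define
\[
X_f=\frac1N\sum_{i=1}^N\Psi_i\big(\omega_f(Z_i)\big).
\]
By \eqref{eq:sums}, its mean for fixed $f$ is
\[
\bar X_f=\sum_{j=1}^m\big(L(h_j)-L^\star\big)\ip{c_j}\one+\sum_{j=1}^m\big(L(g_j)-L^\star\big)\ip{c'_j}\one .
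\]
Let $W=\sup_f(X_f-\bar X_f)$.

We claim that $\Delta\le W$. Fix the sample and a model $\cM$, and take $h_j=\hat h^{(j)}_{\cM^\star}$, $g_j=\hat h^{(j)}_\cM$ and $h_0=h^\star$. The term $G_0$ contributes $\hat L(\cM^\star)-\hat L(\cM)$ to $X_f$. Each comparison contributes a nonnegative multiple of $L_{T_j}(h_l)-L_{T_j}(h_j)$ or of $L_{T_j}(g_l)-L_{T_j}(g_j)$, and these differences are nonnegative. Thus $X_f\ge\hat L(\cM^\star)-\hat L(\cM)$. The first sum in $\bar X_f$ is nonpositive. In the second, the numbers $\ip{c'_j}\one$ are nonpositive and add up to $-1$, while $L(g_j)\ge L(\cM)$. So $\bar X_f\le-(L(\cM)-L^\star)$, and the claim follows.

Next, $X_f-\bar X_f$ is a sum of $2m+1$ weighted centered empirical processes, one for each coordinate of $\omega$. The one for $h^\star$ has mean zero and does not depend on $f$. Applying Lemma \ref{lem:dudley} to the others gives $0\le\EE W\le\rho$, because $\cH$ is the union of the $\mathfrak m$ maximal models.

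By convexity, $\|\Psi(\omega)\|^2\le\sigma^2$ and $|\Psi_i(\omega)|\le b$ on all of $[0,1]^{2m+1}$. Since the $Z_i$ are independent and have the same law,
\[
\operatorname{Var}(NX_f)\le\sum_{i=1}^N\EE\,\Psi_i(\omega_f(Z))^2=N\,\EE\|\Psi(\omega_f(Z))\|^2\le N\sigma^2 .
\]
The centered summands of $NX_f$ are bounded by $2b$. Lemma \ref{lem:KR}, applied to $NW/(2b)$, yields
\[
\PP(W\ge\EE W+x)\le\exp\left\{-\frac{Nx^2}{2\sigma^2+8b\,\EE W+6bx}\right\}.
\]
Take $x=\epsilon-\EE W\ge\epsilon-\rho$. The denominator is then at most $2\sigma^2+8b\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
We build the problem from a dual solution of the program in Definition \ref{def:cert}. Let $\Psi^\circ$ be an optimal certificate and $\sigma^2=\sigma^2(\cS)$. Note that $\sigma^2\ge\|\bar\alpha\|^2\ge1$ by \eqref{eq:sums}.

\emph{Step 1: a least favorable law.} For a probability $\nu$ on $\Omega$, the function $F(\Psi,\nu)=\EE_\nu\|\Psi(\omega)\|^2$ is convex in $\Psi$ and linear in $\nu$, and $\nu$ ranges over a compact simplex. By the minimax theorem \cite{Sion}, some $\nu$ satisfies $F(\Psi,\nu)\ge\sigma^2$ for all certificates $\Psi$. Flipping all coordinates of $\omega$ changes the sign of $\Psi(\omega)$, so we may take $\nu$ invariant under this flip. Then each coordinate of $\omega$ has mean $1/2$, and $\EE_\nu\Psi^\circ(\omega)=0$.

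Since $F(\Psi^\circ,\nu)\le\sigma^2$, the certificate $\Psi^\circ$ minimizes $F(\cdot,\nu)$, with value $\sigma^2$. Differentiating along the segment from $\Psi^\circ$ to a certificate $\Psi$ gives
\begin{equation}\label{eq:first}
\EE_\nu\ip{\Psi(\omega)}{\Psi^\circ(\omega)}\ge\sigma^2 .
\end{equation}

\emph{Step 2: the risks.} Put $\tau_e=\EE_\nu\ip{G_e(\omega)}{\Psi^\circ(\omega)}$ for $e\in\cE\cup\{0\}$. Consider the linear program of minimizing $\tau_0+\sum_{e\in\cE}\lambda_e\tau_e$ over $\lambda\ge0$, subject to the $2m$ constraints $\ip{c_j}\one\le0$ and $\ip{c'_j}\one\le0$. By \eqref{eq:first}, its value is $\sigma^2$. Linear programming duality provides multipliers $\mu_j,\mu_j'\ge0$ such that, for all $\lambda\ge0$,
\[
\tau_0+\sum_{e\in\cE}\lambda_e\tau_e+\sum_j\mu_j\ip{c_j}\one+\sum_j\mu'_j\ip{c'_j}\one\ge\sigma^2 .
\]
With $\mu=(0,\mu_1,\dots,\mu_m,\mu_1',\dots,\mu_m')$, the last two sums add up to $\ip{G_0(\mu)}\one+\sum_e\lambda_e\ip{G_e(\mu)}\one$. Taking $\lambda=0$, and then letting a single $\lambda_e$ tend to infinity, we get
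\begin{equation}\label{eq:dual}
\tau_0+\ip{G_0(\mu)}\one\ge\sigma^2,\qquad\tau_e+\ip{G_e(\mu)}\one\ge0\quad(e\in\cE).
\end{equation}

\emph{Step 3: strict inequalities.} Define
\[
u'(\omega)=-\sum_{j=1}^m(2x_j+2y_j-2)\frac{\beta_j}{\|\beta_j\|},
\]
and let $\tau'_e$ be the mean of $\ip{G_e(\omega)}{u'(\omega)}$ for $\omega$ uniform on $\Omega$. For the comparison $(x_0-x_j)\beta_j$ we find $\tau_e'=\|\beta_j\|/2$. For $(x_l-x_j)\beta_j$ and $(y_l-y_j)\beta_j$ with $l\ge1$ we find
\[
\tau'_e=\frac12\Big(\|\beta_j\|-\frac{\ip{\beta_j}{\beta_l}}{\|\beta_l\|}\Big).
\]
As $T_j\ne T_l$, the vectors $\beta_j$ and $\beta_l$ are not proportional. By the Cauchy--Schwarz inequality, $\tau'_e>0$ for all $e\in\cE$.

Let $0<\gamma<1$, and let $P$ be the following law on two disjoint copies of $\Omega$. With probability $1-\gamma$, draw $\omega$ from $\nu$ in the first copy and set $u=\Psi^\circ(\omega)$. Otherwise, draw $\omega$ uniformly in the second copy and set $u=u'(\omega)$. Under $P$, each coordinate of $\omega$ has mean $1/2$, and $\EE u=0$. Put
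\[
v=\EE\|u\|^2,\qquad\delta=(1-\gamma)\sigma^2-\gamma(|\tau_0'|+1).
\]
Both tend to $\sigma^2$ as $\gamma\to0$. Fix $\gamma$ so that $\delta>0$ and $v/\delta^2<(1+\eta)/\sigma^2$.

Let $o\in[0,\infty)^{2m+1}$ be obtained from $(1-\gamma)\mu$ by adding $\delta$ to each $y$-coordinate. This addition does not affect the comparisons, and it lowers $\ip{G_0(\cdot)}\one$ by $\delta$. Set
\[
\kappa_e=\EE\ip{G_e(\omega)}u+\ip{G_e(o)}\one,\qquad e\in\cE\cup\{0\}.
\]
By \eqref{eq:dual}, $\kappa_e\ge\gamma\tau'_e>0$ for $e\in\cE$, and $\kappa_0\ge(1-\gamma)\sigma^2+\gamma\tau_0'-\delta\ge\gamma>0$.

\emph{Step 4: the learning problem.} Let $\bar o$ be the largest coordinate of $o$, let $\delta'\ge\delta$ be its smallest $y$-coordinate, and put $\theta=\epsilon/\delta'$. Take $\epsilon$ small enough that $\theta\bar o<1$. Define hypotheses $h_0,\dots,h_m,g_1,\dots,g_m$ by declaring their vector of losses at $z$ to be
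\[
\boldsymbol\ell(z)=(1-\theta\bar o)\,\omega(z)+\theta o\in[0,1]^{2m+1}.
\]
Their risks equal $(1-\theta\bar o)/2$ plus the corresponding coordinates of $\theta o$. The models $\cM^\star=\{h_0,\dots,h_m\}$ and $\cM'=\{g_1,\dots,g_m\}$ therefore satisfy $L(\cM')-L(\cM^\star)=\theta\delta'=\epsilon$.

Pass to a replication of size $N$, repeating the coordinates of $u$ and of each $G_e$. Let
\[
Y_e=\frac1N\sum_{i=1}^NG_{e,i}\big(\boldsymbol\ell(Z_i)\big),\qquad A=\{Y_e>0\text{ for all }e\in\cE\cup\{0\}\}.
\]
On $A$, the hypotheses $h_j$ and $g_j$ are the unique minimizers of $L_{T_j}$ in their models, and $\hat L(\cM^\star)-\hat L(\cM')=Y_0>0$. So $\hat\cM=\cM'$ on $A$.

\emph{Step 5: change of measure.} Below, $C$ denotes constants that depend only on $\cS$ and $\eta$. Put $\theta'=\theta/(1-\theta\bar o)$, and take $\epsilon$ small enough that $|\theta'u_i|\le1/2$ for all $i$. Under $\QQ$, let the $Z_i$ be independent, with $Z_i$ having density $1+\theta'u_i$ with respect to $P$. Then
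\[
\EE_\QQ\,\boldsymbol\ell(Z_i)=\frac{1-\theta\bar o}2(1,\dots,1)+\theta\,\EE[u_i\omega]+\theta o .
\]
Since $G_e$ vanishes on constant vectors, $\EE_\QQ Y_e=\theta\kappa_e$. Also $\operatorname{Var}_\QQ Y_e\le C/N$, so Chebyshev's inequality gives $\QQ(A)\ge1-C/(N\epsilon^2)$.

For $|x|\le1/2$ we have $(1+x)\log(1+x)\le x+x^2/2+|x|^3$. As $\EE u_i=0$ and $\theta\le\epsilon/\delta$,
\[
\operatorname{KL}(\QQ\,\|\,\PP)\le(1+C\epsilon)\frac{N\theta^2v}2\le(1+C\epsilon)\frac{N\epsilon^2v}{2\delta^2}.
\]
By Lemma \ref{lem:KL}, when $N\epsilon^2>C$,
\[
\log\frac1{\PP(A)}\le\frac{(1+C\epsilon)N\epsilon^2v/(2\delta^2)+\log2}{1-C/(N\epsilon^2)}.
\]
By the choice of $\gamma$, this is at most $(1+\eta)N\epsilon^2/(2\sigma^2)$ once $\epsilon$ is small and $N\epsilon^2$ is large.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:exact}}]
Apply Theorem \ref{thm:upper} and \eqref{eq:Delta} with a fixed optimal certificate. Then $b(\Psi)$ is constant and $\rho=O(N^{-1/2})=o(\epsilon)$, which gives the upper bound on $p_N(\epsilon)$.

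The level sets of one hypothesis form a chain, so they cut at most one singleton out of a given finite set. Hence the VC dimension of a finite model is at most its cardinality. The problems of Theorem \ref{thm:lower} thus have $D\le m+2$, and they give the lower bound.
\end{proof}

The lower bounds in Theorem \ref{thm:values} rest on the following lemma.

\begin{lemma}\label{lem:cert}
Let $\Psi$ be a certificate.
\begin{itemize}
\item[(i)] For all $s\in\{-1,1\}^m$, we have $\sigma^2(\Psi)\ge1+\frac14\|\sum_{j=1}^ms_jc_j\|^2$.
\item[(ii)] Let $1\le j\le m$. If $w\in\RR^N$ satisfies $w\ge-1$ everywhere and $w=-1$ on $T_j$, then $\ip{c_j}w\ge\ip{\alpha_j}{w+\one}/m$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\xi=\pm1$, take $x_0=(1+\xi)/2$, $x_j=(1+s_j)/2$ and $y_j=(1-\xi)/2$. By \eqref{eq:sums},
\[
\Psi(\omega)=\frac\xi2(c_0+\bar\alpha)+\frac12\sum_js_jc_j,\qquad\|c_0+\bar\alpha\|\ge\ip{c_0+\bar\alpha}\one\ge2 .
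\]
Averaging $\|\Psi(\omega)\|^2$ over $\xi$ proves (i).

The variable $x_j$ appears with a negative sign only in comparisons that are multiples of $\beta_j$. Hence $c_j\ge\alpha_j/m$ outside $T_j$. The vector $w+\one$ is nonnegative and vanishes on $T_j$, and $\ip{c_j}\one\le0$. So $\ip{c_j}w\ge\ip{c_j}{w+\one}\ge\ip{\alpha_j}{w+\one}/m$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:values}}]
Apply Lemma \ref{lem:cert}(ii) to $w=\one-2\,\one_{T_j}$, which has norm one. This gives $\|c_j\|\ge2/m$ for every certificate. Averaging (i) over independent uniform signs, we get $\sigma^2(\Psi)\ge1+\frac14\sum_j\|c_j\|^2\ge1+1/m$.

(a) The certificates are $(x_1-y_1)\alpha_1+\lambda(x_0-x_1)\beta_1$ with $\lambda\ge1$. Since $\alpha_1\perp\beta_1$, we have $\sigma^2(\Psi)=\|\alpha_1\|^2+\lambda^2\|\beta_1\|^2$. The minimum is at $\lambda=1$ and equals $N/|V_1|+N/|T_1|$.

(b) Write $\bar y=m^{-1}\sum_jy_j$ and $w_j=\alpha_j-\one$. Give weight $1/m$ to each $(x_0-x_j)\beta_j$ and weight $(k-1)/m^2$ to each $(y_l-y_j)\beta_j$. Since $\alpha_j+(k-1)\beta_j=k\one$ and $m^{-1}\sum_j\beta_j=\one$, we obtain
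\[
\Psi(\omega)=(x_0-\bar y)\one+\frac k{k-1}\cdot\frac1m\sum_{j=1}^mx_jw_j .
\]
We have $w_j\perp\one$ and $\|w_j\|^2=k-1$. So $\Psi$ is a certificate, with $\sum_j\|c_j\|=k/\sqrt{k-1}\le\sqrt{2k}$ and $\sum_j\|c'_j\|=1$.

Consider one of the $r$ partitions, and let $\bar x$ be the average of its $k$ variables $x_j\in\{0,1\}$. The vector $k^{-1}\sum x_jw_j$, summed over this partition, equals $x_j-\bar x$ on $V_j$. Its coordinates are at most $(k-1)/k$ in absolute value, so $b(\Psi)\le2$. Its squared norm is $\bar x(1-\bar x)\le\lfloor k^2/4\rfloor/k^2$. The crossing condition says that $w_j\perp w_l$ when $j$ and $l$ belong to different partitions. Hence $\sigma^2(\Psi)\le1+\lfloor k^2/4\rfloor/(r(k-1)^2)$.

Conversely, let $\Psi$ be any certificate. Lemma \ref{lem:cert}(ii) gives $\ip{c_j}{w_j}\ge k/m$. Draw the signs $s_j$ independently for different partitions and, within a partition, uniformly among the sign vectors whose sum has absolute value at most one. Two signs of the same partition have correlation $1-\chi$, where
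\[
\chi=\frac{4\lfloor k^2/4\rfloor}{k(k-1)},
\]
as one sees by expanding the square of that sum. Put $w=\sum_ls_lw_l$. The $w_l$ of a partition add up to zero, so $\EE[s_jw]=\chi w_j$. Therefore
\[
\EE\Big\langle\sum_js_jc_j,w\Big\rangle\ge\chi k,\qquad\EE\|w\|^2=\chi m(k-1).
\]
By the Cauchy--Schwarz inequality,
\[
\EE\Big\|\sum_js_jc_j\Big\|^2\ge\frac{\chi k^2}{m(k-1)}=\frac{4\lfloor k^2/4\rfloor}{r(k-1)^2},
\]
and Lemma \ref{lem:cert}(i) concludes.

(c) Here $\alpha_j=\one+w_j$ and $\beta_j=\one-w_j$, where $\one,w_1,\dots,w_m$ are orthonormal. Give weight $1/m$ to each $(x_0-x_j)\beta_j$ and weight $1/m^2$ to each $(y_l-y_j)\beta_j$. Then
\[
\Psi(\omega)=(x_0-\bar y)\one+\frac1m\sum_{j=1}^m(2x_j-x_0-\bar y)w_j .
\]
This is a certificate, with $c_j=2w_j/m$ and $c_j'=-\bar\alpha/m$, and $\|\bar\alpha\|^2=1+1/m\le2$. Each coordinate of $\Psi(\omega)$ is an average of terms $2(x_j-\bar y)$ or $2(x_0-x_j)$, so $b(\Psi)\le2$. Finally,
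\[
\|\Psi(\omega)\|^2=(x_0-\bar y)^2+\frac1{m^2}\sum_j(2x_j-x_0-\bar y)^2
\]
is convex in $\bar y$, so its maximum is attained with $\bar y\in\{0,1\}$. It is at most $4/m$ if $\bar y=x_0$, and it equals $1+1/m$ if $\bar y=1-x_0$. For $m\ge3$ the maximum is $1+1/m$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:target}}]
Every model satisfies $\hat L(\cM)-\hat L(\cM^\star)\ge L(\cM)-L^\star-\Delta$. Suppose that $\Delta<t'$. Then $\hat L(\cM^\star)\le\hat L(\hat\cM)+t$, while each model with $L(\cM)>L^\star$ has
\[
\hat L(\cM)-\hat L(\hat\cM)\ge\hat L(\cM)-\hat L(\cM^\star)\ge\epsilon^\star-\Delta>t .
\]
Hence $\tilde\cM_t$ is a target model, and Theorem \ref{thm:upper} gives the first assertion.

Condition on a first sample for which $\tilde\cM_t$ is a target model, and let $h_0\in\tilde\cM_t$ have risk $L^\star$. If $\tilde L$ is the empirical risk of the second sample, then
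\[
L(\tilde h)-L^\star\le\sup_{h\in\tilde\cM_t}(L-\tilde L)(h)-(L-\tilde L)(h_0).
\]
The right-hand side has mean at most $K_0\sqrt{d^\star/M}$ by Lemma \ref{lem:dudley}. It changes by at most $2/M$ when one observation is changed, so the bounded differences inequality gives the second assertion.

For the stated choice of $t$ we have $\Gamma(t')=N^{-2+o(1)}$, and the Borel--Cantelli lemma gives the last assertion.
\end{proof}

\subsection{Results of Section \ref{sec:unbounded}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:heavy}(a)}]
In this proof $C,C_1$ depend only on $p$, and $\|\cdot\|_p$ is the norm of $L^p(\PP)$. Note that $1/N\le a_{d^\star}\le a_D$. For $\mathcal G\subset\cH$, define
\[
U(\mathcal G,I)=\sup_{h\in\mathcal G}\big(L(h)-L_I(h)\big)_+ .
\]

We first bound $U$ by integrating over level sets, as in \cite{CGM}. Let $(\mathcal G,d)$ be either $(\cM^\star,d^\star)$ or $(\cH,D)$, and let $|I|\ge N/2$. By Sauer's lemma, the growth function of the level sets of $\mathcal G$ satisfies $\log S(2N)\le CNa_d$. By Lemma \ref{lem:rel}, with probability at least $1-4\mathrm e^{-x}$, the empirical frequency on $I$ of every level set $A$ is at least $P(A)-s\sqrt{P(A)}$, where $s^2=C(a_d+x/N)$. By \eqref{eq:moment}, a set of level $t$ has probability at most $t^{-p}$. On this event, since $1<p<2$,
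\[
U(\mathcal G,I)\le\int_0^\infty\min\{t^{-p},st^{-p/2}\}\,dt\le Cs^{2/q}\le C_1a_d^{1/q}+C_1(x/N)^{1/q}.
\]
Integrating this tail bound gives
\begin{equation}\label{eq:U}
\big\|\big(U(\mathcal G,I)-C_1a_d^{1/q}\big)_+\big\|_p\le CN^{-1/q},\qquad\EE\,U(\mathcal G,I)\le Ca_d^{1/q}.
\end{equation}
We take $K_p\ge4C_1$, so that $C_1a_D^{1/q}\le\epsilon/4$.

Let $g_1,\dots,g_k$ be the fits in a model $\cM$. We have $L_{V_j}=kL_{[N]}-(k-1)L_{T_j}$ and $L_{T_j}(g_j)\le k^{-1}\sum_lL_{T_j}(g_l)$. Averaging over $j$,
\begin{equation}\label{eq:train}
\hat L(\cM)\ge\frac1k\sum_lL_{[N]}(g_l)\ge L(\cM)-U(\cM,[N]).
\end{equation}
Hence $\Delta\le U(\cH,[N])+X$, where $X=\hat L(\cM^\star)-L^\star$. By \eqref{eq:U} and Markov's inequality with exponents $p$ and $1$,
\[
\PP\big(U(\cH,[N])\ge\epsilon/2\big)\le C\min\{\epsilon^{-p}N^{1-p},\epsilon^{-1}N^{-1/q}\}\le CR(\epsilon,d^\star).
\]

It remains to bound $\PP(X\ge\epsilon/2)$. Let $h_j$ be the fits in $\cM^\star$. Since $L_{T_j}(h_j)\le L_{T_j}(h^\star)$,
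\begin{equation}\label{eq:X}
X\le\frac1k\sum_{j=1}^k\Big[(L_{V_j}-L)(h_j)+U(\cM^\star,T_j)+(L_{T_j}-L)(h^\star)\Big].
\end{equation}
The fit $h_j$ is independent of the observations in $V_j$. So the first and third terms in the bracket are centered, and by Lemma \ref{lem:BE} their $L^p$ norms are at most $Cn^{-1/q}$. The triangle inequality and \eqref{eq:U} give $\|(X-\epsilon/4)_+\|_p\le Cn^{-1/q}$. Therefore $\PP(X\ge\epsilon/2)\le C\epsilon^{-p}n^{1-p}$.

On the other hand, $X+U(\cM^\star,[N])$ is nonnegative by \eqref{eq:train}. Its mean is at most $Ca_{d^\star}^{1/q}$ by \eqref{eq:X} and \eqref{eq:U}. Markov's inequality gives $\PP(X\ge\epsilon/2)\le Ca_{d^\star}^{1/q}/\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:heavy}(b)}]
Ties will be broken by a checksum of the training sample, so that many folds err together. Devices of this kind appear, for bounded losses, in the lower bounds of Kearns and Ron \cite{KR}.

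\emph{Step 1: parameters.} Write $a=a_d\le1$, and set
\begin{gather*}
\Lambda=\max\{200\epsilon n,\ (4p/a)^{1/p}\},\qquad w=\frac1{d\Lambda^p},\qquad\varphi=(1-w)^{N-n},\\
B=\Big\lceil\frac d{4\varphi}\Big\rceil,\qquad J=\lceil16\epsilon\Lambda^{p-1}\rceil,\qquad\pi=JBw\varphi .
\end{gather*}
Then $w\le1/4$ and $d/4\le B\varphi\le5d/4$. Since $\epsilon\ge a^{1/q}$, we have $\epsilon\Lambda^{p-1}\ge1$. It follows that
\begin{equation}\label{eq:par}
J\le17\epsilon\Lambda^{p-1},\qquad w\le\frac\epsilon\Lambda,\qquad\frac{4\epsilon}\Lambda\le\pi\le\frac{22\epsilon}\Lambda .
\end{equation}
Using $aN\ge1$ and $(4p)^{1/p}\le4$, we also get
\begin{equation}\label{eq:Npi}
N\pi\ge4\min\{k/200,\ aN(4p)^{-1/p}\}\ge1/25 .
\end{equation}
Put $x=\mathrm eN/d$. Then $a=\mathrm e\log x/x\le2x^{-1/2}$, so $\Lambda\ge x^{1/(2p)}$. Moreover, $wN\le(\log x)/(4p)$, so $1/\varphi\le\mathrm e^{2wN}\le x^{1/(2p)}$. Thus $\Lambda\varphi\ge1$, and $JBw=\pi/\varphi\le22\epsilon\le1$.

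\emph{Step 2: the learning problem.} Let $P$ give mass $w$ to each of $JB$ points, called cells, and the remaining mass to one more point. Label the cells by residues modulo $J$, with $B$ cells per label. The model $\cM^\star$ has one hypothesis for each set $A$ of at most $d$ cells, with loss $\Lambda\one_A$. The model $\cM'$ has a single hypothesis, with constant loss $\epsilon$. Both have VC dimension at most $d$, and \eqref{eq:moment} holds since $dw\Lambda^p=1$. Taking $A=\emptyset$ shows that $L^\star=0$, so $\epsilon^\star=\epsilon$.

Fix a residue $s$, to be chosen below. Given a training sample, add the labels of all cells absent from it and subtract $s$. Let $A$ be the set of absent cells that carry the resulting label if there are at most $d$ of them, and let $A=\emptyset$ otherwise. This rule has zero empirical risk, so it is a deterministic and permutation invariant empirical risk minimizer in $\cM^\star$.

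\emph{Step 3: good indices.} Call $i\in V_j$ \emph{exposed} if $Z_i$ is a cell absent from the $j$-th training sample. This has probability $\pi$. Call $i$ \emph{good} if it is the only exposed index of $V_j$, and at most $d-1$ other cells with the label of $Z_i$ are absent from the $j$-th training sample. The number $Y$ of good indices does not depend on $s$.

Condition on $i$ being exposed and on the value of $Z_i$. Any other given cell is then absent from the training sample with probability $((1-2w)/(1-w))^{N-n}\le\varphi$. So some other index of $V_j$ is exposed with probability at most $n(w+\pi)\le23/200$, by \eqref{eq:par}. By Markov's inequality, at least $d$ other cells with the same label are absent with probability at most $(B-1)\varphi/d\le1/4$. Hence $N\pi/2\le\EE Y\le N\pi$.

The value of a good index is a cell that occurs only once in the whole sample. So two given indices are both good with probability at most
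\[
(JBw)^2(1-2w)^{N-2}\le\pi^2(1-w)^{2n-4}\le2\pi^2 .
\]
Thus $\EE Y^2\le N\pi+2(N\pi)^2$. Since $\EE Y/2\ge\epsilon N/\Lambda$, the Paley--Zygmund inequality and \eqref{eq:Npi} give
\[
\PP(Y>\epsilon N/\Lambda)\ge\frac{(\EE Y)^2}{4\,\EE Y^2}\ge\frac{N\pi}{16(1+2N\pi)}\ge\frac1{432}.
\]

\emph{Step 4: the checksum.} Let $\Sigma$ be the sum of the labels of the cells absent from the whole sample. It takes at most $J$ values, so we can choose $s$ with
\[
\PP(Y>\epsilon N/\Lambda,\ \Sigma=s)\ge\frac1{432J}.
\]
Suppose that this event occurs, and let $i\in V_j$ be good. The cells absent from the $j$-th training sample are exactly $Z_i$ and those absent from the whole sample. The rule therefore computes the label of $Z_i$. At most $d$ absent cells carry this label, so the $j$-th fit has loss $\Lambda$ at $Z_i$. It follows that
\[
\hat L(\cM^\star)\ge Y\Lambda/N>\epsilon=\hat L(\cM'),
\]
and $\hat\cM=\cM'$. Finally, by \eqref{eq:par},
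\[
\frac{17}J\ge\frac1{\epsilon\Lambda^{p-1}}=\min\left\{\frac{200^{1-p}}{\epsilon^pn^{p-1}},\ \frac{(a/(4p))^{1/q}}\epsilon\right\},
\]
which is at least $R(\epsilon,d)$ times a positive constant depending only on $p$.
\end{proof}

\appendix
\section{Classical inequalities}\label{app}

\begin{lemma}\label{lem:dudley}
There is an absolute constant $K_0$ with the following property. If the loss takes values in $[0,1]$ and $\mathcal G$ is a union of $s$ models of VC dimension at most $d$, where $d\ge1$, then for all $c\in\RR^N$,
\[
\EE\sup_{h\in\mathcal G}\Big|\frac1N\sum_{i=1}^Nc_i\big(\ell(Z_i,h)-L(h)\big)\Big|\le K_0\|c\|\sqrt{\frac{d+\log s}N}.
\]
\end{lemma}

\begin{proof}
Writing the loss as the integral of the indicators of its level sets reduces the claim to these indicators. For any probability measure $Q$ and $0<u<1$, their covering number in $L^2(Q)$ at radius $u$ is at most $s(C/u)^{Cd}$, with $C$ absolute \cite[Theorem 2.6.4]{VW}. Symmetrize, and apply Dudley's entropy integral \cite[Corollary 2.2.8]{VW} with $Q$ proportional to $\sum_ic_i^2\delta_{Z_i}$.
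\end{proof}

\begin{lemma}[{Klein and Rio \cite[Theorem 1.1(c)]{KleinRio}}]\label{lem:KR}
Let $\mathcal F$ be a countable class of tuples $(f_1,\dots,f_N)$ of measurable functions with values in $[-1,1]$ and $\EE f_i(Z_i)=0$. Let $W=\sup_{\mathcal F}\sum_if_i(Z_i)$ and $v=2\EE W+\sup_{\mathcal F}\operatorname{Var}\sum_if_i(Z_i)$. Then, for $x>0$,
\[
\PP(W\ge\EE W+x)\le\exp\{-x^2/(2v+3x)\}.
\]
\end{lemma}

\begin{lemma}[Vapnik's relative deviation bound \cite{AST,CGM}]\label{lem:rel}
Let $\mathcal A$ be a class of sets with growth function $S$, and let $P_l$ be the empirical measure of $l$ independent observations. Then, for $s>0$,
\[
\PP\Big(P(A)-P_l(A)>s\sqrt{P(A)}\text{ for some }A\in\mathcal A\Big)\le4S(2l)\,\mathrm e^{-ls^2/4}.
\]
\end{lemma}

\begin{lemma}[von Bahr and Esseen \cite{BE}]\label{lem:BE}
For independent centered random variables $X_i$ and $1\le p\le2$, we have $\EE|\sum_iX_i|^p\le2\sum_i\EE|X_i|^p$.
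\end{lemma}

The last inequality follows from data processing for the relative entropy, applied to the indicator of $A$.

\begin{lemma}\label{lem:KL}
For probability measures $\QQ\ll\PP$ and an event $A$ with $\QQ(A)>0$,
\[
\QQ(A)\log\frac1{\PP(A)}\le\operatorname{KL}(\QQ\,\|\,\PP)+\log2 .
\]
\end{lemma}

\end{document}
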